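\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{\bs{\beta}}
\newcommand{\bh}{\widehat{\bs{\beta}}_{\lambda}}
\newcommand{\X}{\bs{X}}
\newcommand{\x}{\bs{x}}
\newcommand{\J}{\bs{J}}
\newcommand{\K}{\bs{K}}
\newcommand{\M}{\bs{M}}
\newcommand{\Q}{\bs{Q}}
\newcommand{\Sig}{\bs{\Sigma}_{\lambda}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\law}{\underset{n\rightarrow\infty}{\overset{\mathcal{L}}{\longrightarrow}}}

\begin{document}

\title{\textbf{An elementary proof of the limit theorem for Wald-type tests in
logistic regression models based on the minimum density power divergence
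estimator}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main result of Basu,
Ghosh, Mandal, Mart\'{\i}n and Pardo on Wald-type tests in logistic regression:
under local alternatives and shrinking point contamination, the test statistic
has a non-central chi-square limit. The proof rests on two observations. The
score has an explicit mean at the parameter of the uncontaminated observations.
Along rays starting from that parameter, the non-convex objective function is
non-decreasing up to a uniformly small error. One argument then gives the
existence, uniqueness and asymptotic normality of the global minimizer, with or
without contamination. The covariates need only have a finite, non-singular
matrix of second moments. The null distribution and the level and power
influence functions follow in a few lines. An additional assertion of those
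authors, that level influence functions of all orders vanish, is shown to fail
at order two.
\end{abstract}

\section{Introduction\label{sec1}}

Let $Y$ be a binary response and $\X=(1,X_{1},\ldots,X_{k})^{T}$ a vector of
covariates with distribution $H$. In the logistic regression model,
\[
\Pr(Y=1\mid\X=\x)=\pi(\x^{T}\bb),\qquad\pi(s)=\frac{e^{s}}{1+e^{s}},\qquad
\bb\in\Theta=\mathbb{R}^{k+1}.
\]
We write $G_{\bb}$ for the joint law of $(\X,Y)$. Given a $(k+1)\times r$ matrix
$\M$ of rank $r$ and a vector $\bs{m}\in\mathbb{R}^{r}$, the hypothesis of
interest is
\begin{equation}
H_{0}:\M^{T}\bb=\bs{m}.\label{H0}
\end{equation}
The level, the local power and their sensitivity to outliers can be studied
together by drawing $(\X_{1},Y_{1}),\ldots,(\X_{n},Y_{n})$ independently from
\begin{equation}
G_{n}=\Bigl(1-\frac{\varepsilon}{\sqrt{n}}\Bigr)G_{\bb_{n}}
+\frac{\varepsilon}{\sqrt{n}}\wedge_{\bs{w}},\qquad
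\bb_{n}=\bb_{0}+\frac{\bs{d}}{\sqrt{n}}.\label{Gn}
\end{equation}
Here $\bb_{0},\bs{d}\in\mathbb{R}^{k+1}$ and $\varepsilon\geq0$ are fixed,
$n>\varepsilon^{2}$, and $\wedge_{\bs{w}}$ is the unit mass at a fixed point
$\bs{w}=(\x_{t},y_{t})$ with $y_{t}\in\{0,1\}$.

Basu et al.\ (2017) test (\ref{H0}) with a Wald-type statistic built on the
minimum density power divergence estimator (MDPDE) of Basu et al.\ (1998). Their
main result, Theorem 16, says that this statistic is asymptotically non-central
chi-square under (\ref{Gn}). It contains the null distribution (their Theorem 6)
and leads to the level and power influence functions (their Theorem 19). All our
references to that paper are to the arXiv version of September 2016.

Their proof, like that of Ghosh et al.\ (2016), centres the estimator at the
value $\bb_{n}^{\ast}$ of the minimum divergence functional at $G_{n}$, and
splits the statistic into three terms. It needs an expansion of $\bb_{n}^{\ast}$
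and a central limit theorem about this moving centre, neither of which is proved
there. Normality at the model (their Theorem 3) is taken from general
M-estimation theory. This leaves a real difficulty, since the estimator
minimizes a bounded, non-convex function over an unbounded set. The closest work
we know on this point is Bianco, Boente and Chebi (2019), who treat weighted and
penalized versions of the estimators of Bianco and Yohai (1996), a class
containing the MDPDE. They prove consistency at a fixed model distribution from
a VC-subgraph bound, a uniform law of large numbers and control of the
population risk at infinity. For the last step they assume that
$\Pr(\X^{T}\bs{\gamma}=0)=0$ for every $\bs{\gamma}\neq\bs{0}$, which excludes
dichotomous covariates.

Our proof centres everything at the explicit point $\bb_{n}$, so that
$\bb_{n}^{\ast}$ never appears. A deterministic inequality along rays replaces
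the study of the population risk and the uniform law for the loss over $\Theta$.
Apart from basic facts on convergence, the limit theorem uses only the Lindeberg
central limit theorem and Hoeffding's inequality. Several ingredients are
borrowed. The representation of a binary loss as a mixture over thresholds is
due to Schervish (1989). Mei, Bai and Montanari (2018) use the growth of the
population risk along rays for the squared loss. Counting the subsets cut out by
half-spaces and applying a union bound goes back to Cover (1965) and Vapnik and
Chervonenkis (1971); we prove the count we need by the familiar support vector
argument. Reading the asymptotic bias from the mean of the score is standard for
shrinking neighbourhoods (Rieder, 1994), and the local Taylor argument is the
classical one.

Section \ref{sec2} derives the limit law of the MDPDE under (\ref{Gn}), and
Section \ref{sec3} that of the test statistic. The influence functions are
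computed in Section \ref{sec4}, and Section \ref{sec5} concludes.

\section{Minimum density power divergence estimator\label{sec2}}

Fix $\lambda\geq0$ and abbreviate $\pi=\pi(s)$. For $\lambda>0$ let
\[
\rho(s,y)=\frac{\pi^{1+\lambda}+(1-\pi)^{1+\lambda}}{1+\lambda}
-\frac{y\pi^{\lambda}+(1-y)(1-\pi)^{\lambda}}{\lambda},
\]
and for $\lambda=0$ let $\rho(s,y)=\log(1+e^{s})-ys$. Up to a positive factor
and an additive constant, the density power divergence between the data and the
model is
\[
L_{n}(\bb)=\frac{1}{n}\sum_{i=1}^{n}\rho(\X_{i}^{T}\bb,Y_{i}).
\]

\begin{definition}
The MDPDE $\bh$ is the global minimizer of $L_{n}$ over $\Theta$. If there is no
unique minimizer, $\bh$ may be given any measurable value.
\end{definition}

Since $\pi^{\prime}=\pi(1-\pi)$, we have for every $\lambda\geq0$
\begin{equation}
\psi(s,y):=\frac{\partial\rho}{\partial s}(s,y)=\nu(s)\bigl(\pi(s)-y\bigr),
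\qquad\nu=\pi^{\lambda}(1-\pi)+\pi(1-\pi)^{\lambda}.\label{psi}
\end{equation}
Here $0<\nu\leq1$. Each derivative of $\nu$ or $\pi$ is a linear combination of
products $\pi^{a}(1-\pi)^{b}$ with $a,b\geq0$, and is therefore bounded. For
$\lambda>0$, the substitution $p=\pi(s)$ gives
\begin{equation}
\int_{\mathbb{R}}\nu(s)\,ds=\int_{0}^{1}\bigl(p^{\lambda-1}+(1-p)^{\lambda-1}
\bigr)\,dp=\frac{2}{\lambda}.\label{mass}
\end{equation}
The matrices of Basu et al.\ (2017) are
\begin{equation}
\J_{\lambda}(\bb)=\int(\nu\pi^{\prime})(\x^{T}\bb)\,\x\x^{T}dH(\x),\qquad
\K_{\lambda}(\bb)=\int(\nu^{2}\pi^{\prime})(\x^{T}\bb)\,\x\x^{T}dH(\x),
\label{JK}
\end{equation}
and $\Sig(\bb)=\J_{\lambda}^{-1}(\bb)\K_{\lambda}(\bb)\J_{\lambda}^{-1}(\bb)$.
Our only assumption, in force throughout, is that
\begin{equation}
\int\|\x\|^{2}dH(\x)<\infty\quad\text{and}\quad\int\x\x^{T}dH(\x)
\text{ is non-singular.}\tag{A}
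\end{equation}
This is exactly the condition for $\Sig$ to be defined on $\Theta$. It is
necessary because $\J_{\lambda}(\bs{0})$ is a positive multiple of
$\int\x\x^{T}dH$. Conversely, it makes both matrices in (\ref{JK}) positive
definite and, by dominated convergence, continuous in $\bb$.

From now on the sample is drawn from (\ref{Gn}). We write
$\J=\J_{\lambda}(\bb_{0})$, $\K=\K_{\lambda}(\bb_{0})$ and
\begin{equation}
\bs{v}=-\psi(\x_{t}^{T}\bb_{0},y_{t})\,\J^{-1}\x_{t}.\label{v}
\end{equation}
For every $n$ the law of $\X_{i}$ is at most $\mu=H+\wedge_{\x_{t}}$, so
\begin{equation}
E\bigl[\|\X_{i}\|^{2}\ind\{\|\X_{i}\|>R\}\bigr]\leq\tau(R):=
\int_{\|\x\|>R}\|\x\|^{2}d\mu(\x)\longrightarrow0\quad(R\rightarrow\infty).
\label{UI}
\end{equation}
The first lemma is a law of large numbers near $\bb_{n}$. The second controls
$L_{n}$ on the rest of $\Theta$.

\begin{lemma}
\label{local}Let $f(s,y)$ be bounded and Lipschitz in $s$, let
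$\bs{F}=E_{G_{\bb_{0}}}[f(\X^{T}\bb_{0},Y)\X\X^{T}]$, and let
$\eta_{n}\rightarrow0$ be positive numbers. Then
\[
E\sup_{\|\bb-\bb_{n}\|\leq\eta_{n}}\Bigl\|\frac{1}{n}\sum_{i=1}^{n}
f(\X_{i}^{T}\bb,Y_{i})\X_{i}\X_{i}^{T}-\bs{F}\Bigr\|\longrightarrow0.
\]
\end{lemma}

\begin{proof}
By (\ref{UI}), discarding the covariates of norm greater than $R$, both in the
average and in $\bs{F}$, costs at most $2\tau(R)\sup|f|$. For fixed $R$,
replacing $\bb$ by $\bb_{0}$ in the truncated average costs
$O(\eta_{n}+n^{-1/2})$. What remains is an average of bounded i.i.d.\ matrices.
Its entries have variance $O(1/n)$, and its mean tends to the truncated $\bs{F}$
by (\ref{Gn}) and bounded convergence. Let $n\rightarrow\infty$ and then
$R\rightarrow\infty$.
\end{proof}

\begin{lemma}
\label{ray}Let $\lambda>0$, $e_{i}=\pi(\X_{i}^{T}\bb_{n})-Y_{i}$ and
\[
D_{n}=\max_{\bs{\gamma}\in\mathbb{R}^{k+1},\,u\in\mathbb{R}}
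\Bigl|\frac{1}{n}\sum_{i=1}^{n}e_{i}\ind\{\X_{i}^{T}\bs{\gamma}>u\}\Bigr|.
\]
For every sample, every $\bs{h}\in\mathbb{R}^{k+1}$ and every $\theta\geq1$,
\begin{equation}
L_{n}(\bb_{n}+\theta\bs{h})\geq L_{n}(\bb_{n}+\bs{h})-\frac{4}{\lambda}D_{n}.
\label{mono}
\end{equation}
Moreover, $D_{n}=O_{p}(n^{-1/3})$.
\end{lemma}

\begin{proof}
Put $s_{i}=\X_{i}^{T}\bb_{n}$, $a_{i}=\X_{i}^{T}(\bb_{n}+\bs{h})$ and
$b_{i}=\X_{i}^{T}(\bb_{n}+\theta\bs{h})$. Either $s_{i}\leq a_{i}\leq b_{i}$ or
$s_{i}\geq a_{i}\geq b_{i}$. As $\pi$ is increasing, in both cases
$\int_{a_{i}}^{b_{i}}\nu(u)(\pi(u)-\pi(s_{i}))\,du\geq0$. Hence, by
(\ref{psi}),
\[
\rho(b_{i},Y_{i})-\rho(a_{i},Y_{i})\geq e_{i}\int_{a_{i}}^{b_{i}}\nu(u)\,du
=\int_{\mathbb{R}}\nu(u)\,e_{i}\bigl(\ind\{b_{i}>u\}-\ind\{a_{i}>u\}\bigr)\,du.
\]
Averaging over $i$ and using (\ref{mass}) gives (\ref{mono}).

To bound $D_{n}$, we count the sets $I=\{i:\X_{i}^{T}\bs{\gamma}>u\}$. For such
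an $I$, rescaling shows that the polyhedron
\[
\bigl\{(\bs{\gamma},u)\in\mathbb{R}^{k+2}:\ \X_{i}^{T}\bs{\gamma}-u\geq1
\text{ for }i\in I,\quad\X_{i}^{T}\bs{\gamma}-u\leq0\text{ for }i\notin I\bigr\}
\]
is non-empty. Let $\bs{z}$ be its point of least norm. On the affine space
defined by the constraints active at $\bs{z}$, the point $\bs{z}$ is a local
minimizer of the squared norm, hence the only minimizer. That space is defined
by at most $k+2$ of the $2n$ equations $\X_{i}^{T}\bs{\gamma}-u=0$ and
$\X_{i}^{T}\bs{\gamma}-u=1$. The chosen equations determine $\bs{z}$, and
$\bs{z}$ determines $I$. So there are at most $(2n+1)^{k+2}$ sets $I$.

Now condition on the covariates and on which observations came from the
component $\wedge_{\bs{w}}$ of (\ref{Gn}). If there are $N_{n}$ of these, they
contribute at most $N_{n}$ to $nD_{n}$. The other $e_{i}$ are independent and
centred, and each lies in a fixed interval of length one. A sum $S$ of at most
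$n$ such variables satisfies $\Pr(|S|>a)\leq2\exp(-2a^{2}/n)$ for $a>0$
(Hoeffding, 1963, Theorem 2). Therefore
\[
\Pr\bigl(nD_{n}>n^{2/3}+N_{n}\bigr)\leq2(2n+1)^{k+2}\exp(-2n^{1/3})
\longrightarrow0.
\]
Since $E[N_{n}]=\varepsilon\sqrt{n}$, this gives $D_{n}=O_{p}(n^{-1/3})$.
\end{proof}

\begin{theorem}
\label{est}Let $\lambda\geq0$. Under (\ref{Gn}), the function $L_{n}$ has a
unique global minimizer with probability tending to one, and
\[
\sqrt{n}(\bh-\bb_{0})\law\mathcal{N}\bigl(\bs{d}+\varepsilon\bs{v},
\Sig(\bb_{0})\bigr).
\]
\end{theorem}

\begin{proof}
The gradient $\bs{S}_{n}=\nabla L_{n}(\bb_{n})$ is the average of the i.i.d.\
vectors $\bs{\xi}_{i}=\psi(\X_{i}^{T}\bb_{n},Y_{i})\X_{i}$. By (\ref{psi}) the
component $G_{\bb_{n}}$ contributes nothing to their mean, so
\[
\sqrt{n}\,E[\bs{\xi}_{1}]=\varepsilon\,\psi(\x_{t}^{T}\bb_{n},y_{t})\,\x_{t}
\longrightarrow-\varepsilon\J\bs{v}.
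\]
Lemma \ref{local} with $f=\psi^{2}$ gives
$E[\bs{\xi}_{1}\bs{\xi}_{1}^{T}]\rightarrow\K$. Lindeberg's condition follows
from $\|\bs{\xi}_{i}\|\leq\|\X_{i}\|$ and (\ref{UI}). Thus
\begin{equation}
\sqrt{n}\,\bs{S}_{n}\law\mathcal{N}(-\varepsilon\J\bs{v},\K).\label{clt}
\end{equation}

Let $B_{n}$ be the closed ball with centre $\bb_{n}$ and radius $n^{-1/8}$.
Apply Lemma \ref{local} to
$f=\partial\psi/\partial s=\nu\pi^{\prime}+\nu^{\prime}(\pi-y)$. The second
summand has conditional mean zero at the model, so $\bs{F}=\J$ and
\begin{equation}
\sup_{\bb\in B_{n}}\|\nabla^{2}L_{n}(\bb)-\J\|=o_{p}(1).\label{hess}
\end{equation}
Let $c>0$ be the least eigenvalue of $\J$. By Taylor's formula, (\ref{clt}) and
(\ref{hess}), uniformly in $\|\bs{h}\|=n^{-1/8}$,
\[
L_{n}(\bb_{n}+\bs{h})-L_{n}(\bb_{n})
=\bs{S}_{n}^{T}\bs{h}+\tfrac{1}{2}\bs{h}^{T}\bigl(\J+o_{p}(1)\bigr)\bs{h}
\geq\bigl(\tfrac{c}{2}-o_{p}(1)\bigr)n^{-1/4}.
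\]
If $\lambda>0$, Lemma \ref{ray} shows that moving further out along any ray
lowers $L_{n}$ by at most $4D_{n}/\lambda=o_{p}(n^{-1/4})$. So, with probability
tending to one, $L_{n}(\bb)>L_{n}(\bb_{n})$ for all $\bb$ outside the interior
of $B_{n}$. If $\lambda=0$, the same holds because $L_{n}$ is convex.

With probability tending to one, then, $L_{n}$ attains its global minimum, and
does so only in the interior of $B_{n}$, where it is strictly convex by
(\ref{hess}). The minimizer is thus unique and satisfies
\[
\bs{0}=\nabla L_{n}(\bh)=\bs{S}_{n}+\overline{\J}_{n}(\bh-\bb_{n}),
\]
where $\overline{\J}_{n}=\J+o_{p}(1)$ is the average of $\nabla^{2}L_{n}$ over
the segment from $\bb_{n}$ to $\bh$. Hence
$\sqrt{n}(\bh-\bb_{0})=\bs{d}-\overline{\J}_{n}^{-1}\sqrt{n}\,\bs{S}_{n}$, and
(\ref{clt}) completes the proof.
\end{proof}

\begin{remark}
The case $\bs{d}=\bs{0}$, $\varepsilon=0$ gives Theorem 3 of Basu et al.\
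(2017). The limit law also holds for any consistent sequence of roots of the
estimating equations $\nabla L_{n}=\bs{0}$. Indeed, if $\eta_{n}\rightarrow0$
slowly enough, then with probability tending to one the ball
$\|\bb-\bb_{n}\|\leq\eta_{n}$ contains both that root and $\bh$, and $L_{n}$ is
strictly convex on it by Lemma \ref{local}. The two then coincide.
\end{remark}

\section{Wald-type test statistic for the linear hypothesis\label{sec3}}

\begin{definition}
The Wald-type statistic of Basu et al.\ (2017) for (\ref{H0}) is
\[
W_{n}=n(\M^{T}\bh-\bs{m})^{T}\bigl(\M^{T}\Sig(\bh)\M\bigr)^{-1}
(\M^{T}\bh-\bs{m}).
\]
At level $\alpha\in(0,1)$, the test rejects when $W_{n}$ exceeds
$\chi_{r,\alpha}^{2}$, the upper $\alpha$ quantile of $\chi_{r}^{2}$.
\end{definition}

Put $\Q=\M(\M^{T}\Sig(\bb_{0})\M)^{-1}\M^{T}$ and
$p_{j}=\Pr(\chi_{r+2j}^{2}>\chi_{r,\alpha}^{2})$. Recall that the non-central
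law $\chi_{r}^{2}(s)$ is that of $\|\bs{Z}\|^{2}$, where $\bs{Z}$ is normal in
$\mathbb{R}^{r}$ with identity covariance and $\|E[\bs{Z}]\|^{2}=s$. It is the
mixture of the laws $\chi_{r+2j}^{2}$ with Poisson weights of mean $s/2$, so
\begin{equation}
P_{r}(s):=\Pr\bigl(\chi_{r}^{2}(s)>\chi_{r,\alpha}^{2}\bigr)
=e^{-s/2}\sum_{j=0}^{\infty}\frac{s^{j}}{j!\,2^{j}}\,p_{j}.\label{series}
\end{equation}
We can now prove the main theorem. The vector $\bs{v}$ in it is identified with
the influence function of the MDPDE in Section \ref{sec41}.

\begin{theorem}[Basu et al., 2017, Theorem 16]
\label{main}Let $\lambda\geq0$ and $\M^{T}\bb_{0}=\bs{m}$. Under (\ref{Gn}):

\begin{enumerate}
\item[(i)] $W_{n}$ converges in law to $\chi_{r}^{2}(\delta)$, where
$\delta=(\bs{d}+\varepsilon\bs{v})^{T}\Q(\bs{d}+\varepsilon\bs{v})$;

\item[(ii)] $\Pr(W_{n}>\chi_{r,\alpha}^{2})$ converges to the series
$P_{r}(\delta)$ of (\ref{series}).
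\end{enumerate}
\end{theorem}

\begin{proof}
We have $W_{n}=\|\bs{Z}_{n}\|^{2}$, where
\[
\bs{Z}_{n}=\bigl(\M^{T}\Sig(\bh)\M\bigr)^{-1/2}\M^{T}\sqrt{n}(\bh-\bb_{0}).
\]
By Theorem \ref{est} and the continuity of $\Sig$, the vector $\bs{Z}_{n}$
converges in law to a normal vector with identity covariance and mean
$(\M^{T}\Sig(\bb_{0})\M)^{-1/2}\M^{T}(\bs{d}+\varepsilon\bs{v})$. This mean has
squared norm $\delta$, which proves (i). Part (ii) follows because the limit law
has no atoms.
\end{proof}

\begin{corollary}
Without contamination, $W_{n}$ is asymptotically $\chi_{r}^{2}$ under the null
hypothesis and $\chi_{r}^{2}(\bs{d}^{T}\Q\bs{d})$ under the alternatives
$\bb_{n}$.
\end{corollary}

\begin{remark}
In practice $H$ is replaced in (\ref{JK}) by the empirical distribution of the
covariates. Lemma \ref{local}, with $f=\nu\pi^{\prime}$ and
$f=\nu^{2}\pi^{\prime}$, shows that the resulting matrices, evaluated at $\bh$,
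tend to $\J$ and $\K$ in probability. So Theorem \ref{main} holds for that
version of $W_{n}$ as well.
\end{remark}

\section{Robustness Analysis\label{sec4}}

\subsection{Influence function of the MDPDE\label{sec41}}

The minimum divergence functional $\bs{T}_{\lambda}(G)$ is defined as a root of
$E_{G}[\psi(\X^{T}\bb,Y)\X]=\bs{0}$. Along
$G=(1-\eta)G_{\bb_{0}}+\eta\wedge_{\bs{w}}$ we take, as usual, the branch of
roots through $\bb_{0}$. Its derivative at $\eta=0$ is the influence function.
By (A), the map
\[
(\eta,\bb)\longmapsto(1-\eta)E_{G_{\bb_{0}}}[\psi(\X^{T}\bb,Y)\X]
+\eta\,\psi(\x_{t}^{T}\bb,y_{t})\,\x_{t}
\]
is continuously differentiable. At $(0,\bb_{0})$ it vanishes, and its partial
derivatives are $-\J\bs{v}$ and $\J$. The implicit function theorem shows that
the branch exists, is locally unique, and satisfies
\begin{equation}
\mathcal{IF}(\bs{w},\bs{T}_{\lambda},G_{\bb_{0}})=\bs{v}.\label{IF}
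\end{equation}
This is Theorem 12 of Basu et al.\ (2017), except that the minus sign in
(\ref{v}) is missing there.

\subsection{Level and Power Influence Functions}

The power influence function $\mathcal{PIF}$ is the right derivative, at
$\varepsilon=0$, of the limiting rejection probability under (\ref{Gn}). When
$\bs{d}=\bs{0}$ this probability is the asymptotic level
$\alpha(\varepsilon,\bs{w})$, and the derivative is the level influence function
$\mathcal{LIF}$.

The series (\ref{series}) is an entire function of $s$. Differentiating term by
term,
\[
K_{r}^{\ast}(s):=2P_{r}^{\prime}(s)
=e^{-s/2}\sum_{j=0}^{\infty}\frac{s^{j-1}(2j-s)}{j!\,2^{j}}\,p_{j}
=e^{-s/2}\sum_{j=0}^{\infty}\frac{s^{j}}{j!\,2^{j}}\,(p_{j+1}-p_{j}),
\]
where the term $j=0$ of the first sum is $-p_{0}$. In particular,
$K_{r}^{\ast}(0)=p_{1}-\alpha>0$.

\begin{theorem}
\label{pif}Under the assumptions of Theorem \ref{main},
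\begin{align}
\mathcal{PIF}(\bs{w},W_{n},G_{\bb_{0}})&=K_{r}^{\ast}(\bs{d}^{T}\Q\bs{d})\;
\bs{d}^{T}\Q\;\mathcal{IF}(\bs{w},\bs{T}_{\lambda},G_{\bb_{0}}),\label{PIF}\\
\alpha(\varepsilon,\bs{w})&=\alpha+\tfrac{1}{2}(p_{1}-\alpha)\,
\bs{v}^{T}\Q\bs{v}\;\varepsilon^{2}+O(\varepsilon^{4}).\label{level}
\end{align}
In particular, $\mathcal{LIF}(\bs{w},W_{n},G_{\bb_{0}})=0$.
\end{theorem}

\begin{proof}
By Theorem \ref{main}, the limiting rejection probability is
\[
P_{r}\bigl(\bs{d}^{T}\Q\bs{d}+2\varepsilon\,\bs{d}^{T}\Q\bs{v}
+\varepsilon^{2}\bs{v}^{T}\Q\bs{v}\bigr).
\]
The chain rule and (\ref{IF}) give (\ref{PIF}). Setting $\bs{d}=\bs{0}$ and
expanding $P_{r}$ at zero gives (\ref{level}).
\end{proof}

\begin{remark}
Theorem \ref{pif} contains both formulas of Theorem 19 of Basu et al.\ (2017).
That theorem also asserts that the derivatives of $\alpha(\varepsilon,\bs{w})$
of every order vanish at zero. This is true for odd orders, since
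$\alpha(\varepsilon,\bs{w})=P_{r}(\varepsilon^{2}\bs{v}^{T}\Q\bs{v})$, but false
for order two. By (\ref{level}), the second derivative is positive whenever
$\M^{T}\J^{-1}\x_{t}\neq\bs{0}$. Such points always exist, because the vectors
with first coordinate one span $\mathbb{R}^{k+1}$. The quadratic term agrees
with the general level expansion of Heritier and Ronchetti (1994).
\end{remark}

\begin{remark}
By (\ref{PIF}), the power influence function is bounded on every set of
contamination points on which $\bs{v}$ is bounded. Let $\x_{t}$ tend to infinity
along a ray with direction $\bs{z}$. If $\bs{z}^{T}\bb_{0}\neq0$ and
$\lambda>0$, then $\bs{v}\rightarrow\bs{0}$, because $\nu$ decays exponentially.
For $\lambda=0$ and a misclassified $y_{t}$, on the other hand,
$\|\bs{v}\|\rightarrow\infty$. This is the advantage of $\lambda>0$ over the
classical Wald test. It does not amount to boundedness over all $\x_{t}$. When
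$k\geq2$ there is a $\bs{z}\neq\bs{0}$ with first coordinate zero and
$\bs{z}^{T}\bb_{0}=0$, and along it (\ref{v}) grows linearly for every
$\lambda$. Croux and Haesbroeck (2003) showed such unboundedness for the
Bianco--Yohai estimator.
\end{remark}

\section{Concluding Remarks\label{sec5}}

Beyond the classical argument for maximum likelihood, the limit theory of these
tests needs only Lemma \ref{ray}, which takes the place of convexity when
$\lambda>0$. Centring at $\bb_{n}$ lets one calculation cover the null
hypothesis, local alternatives and contamination. No compact parameter space,
third moment or continuity of the covariate distribution is needed, and
consistency is proved along the way. In particular, the proof covers dichotomous
covariates, which occur in three of the four data examples of Basu et al.\
(2017).

\end{document}
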